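# A Cycling Theorem for All Continuous Monotone Activations, with Application to Neural Networks for Sparse Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convergence proofs based on the Łojasiewicz inequality require a bounded trajectory. For the Locally Competitive Algorithm (LCA), the objective provides no such bound when the sparsity penalty saturates or the input varies in time. This paper obtains the bound from a general principle. Suppose that the velocity of a state is a nonnegative combination of finitely many fixed directions, each used only while its inner product with the output is at most $K$. We prove that the output never exceeds a constant times the larger of $K$ and its initial size. One constant, which we do not compute, serves all continuous nondecreasing entrywise activations. This extends the perceptron cycling theorem and gives an activation-independent input–output bound for the LCA with continuous monotone shrinkage. For constant inputs and locally Lipschitz subanalytic shrinkage, we deduce convergence to a single fixed point without convexity or coercivity. The principle also gives boundedness and persistence of weakly reversible reaction networks whose species activities are arbitrary increasing homeomorphisms of $(0,\infty)$.

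## I. INTRODUCTION

Sparse approximation represents a signal $y\in\mathbb R^M$ by a few columns of a dictionary $\Phi\in\mathbb R^{M\times N}$. The Locally Competitive Algorithm (LCA) of [1] performs this task with the analog network

$$\tau\dot u=-(u-a)+\Phi^T(y-\Phi a),\qquad a=T(u),\tag{1}$$

where the activation $T$ acts entrywise. For constant $y$, the output $a$ descends a penalized least-squares objective $V$.

Balavoine, Rozell and Romberg [2] proposed to prove convergence of (1) to a single point with the nonsmooth Łojasiewicz inequality. They identified three obstacles: $T$ has a dead zone, $T$ is unbounded, and the interconnections may be singular. All three already interfere with the first step, which is to bound the trajectory. If the penalty saturates and $\Phi$ has a nullspace, then $V$ has unbounded sublevel sets. If $y$ varies, $V$ need not decrease at all. As we explain in Section II, the boundedness argument in [2] has a gap.

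We use a different feature of (1). Its velocity is a combination of coordinate vectors and rows of $\Phi$, and none of these terms points far outward as measured by the output. Our main result is that this feature alone bounds the output, whatever the shape of the activations. Throughout, $\|\cdot\|$ is the maximum norm and $\operatorname{cone}$ denotes the set of nonnegative combinations.

**Theorem 1.** *For every finite set $\mathcal W\subset\mathbb R^N$ there is a constant $C(\mathcal W)$ with the following property. Let $\sigma_1,\dots,\sigma_N$ be continuous nondecreasing functions on intervals, and let $K\ge0$. Let $u(t)$, $0\le t\le t_1$, be an absolutely continuous curve in their domain, with output $a_i=\sigma_i(u_i)$. If*

$$\dot u(t)\in\operatorname{cone}\{w\in\mathcal W:\ w^Ta(t)\le K\}\quad\text{for almost all }t,\tag{2}$$

*then $\|a(t)\|\le C(\mathcal W)\max\{K,\|a(0)\|\}$ on $[0,t_1]$.*

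The activations may differ from node to node. They may have infinitely many plateaus, arbitrary slopes and any rate of growth.

We apply Theorem 1 to a version of (1) with mismatched nodes and a possibly robust loss:

$$\tau_i\dot u_i=-(u_i-a_i)+\sum_{m=1}^M\Phi_{mi}\,q_m\big(y_m(t)-(\Phi a)_m\big),\qquad a_i=T_i(u_i).\tag{3}$$

Here $\tau_i>0$, and least squares corresponds to $q_m(x)=x$.

**Theorem 2.** *There is a constant $C(\Phi)$, depending only on the dictionary, such that under condition (4) and for every bounded measurable input, each solution of (3) extends to all $t\ge0$, is bounded, and satisfies*

$$\sup_t\|a(t)\|\le C(\Phi)\max\Big\{\|a(0)\|,\ \sup_t\|y(t)\|\Big\}.$$

**Theorem 3.** *Under conditions (4) and (5), and for constant $y$, every output trajectory of (3) has finite length, and the state converges to a single fixed point.*

Section II states the hypotheses and reviews earlier work. Section III introduces the approximation theorem behind Theorem 1 and the tools needed for it. Section IV contains the proofs, and Section V gives further consequences.

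## II. BACKGROUND

### A. Hypotheses

For all $i$, $m$ and $x\in\mathbb R$, we assume

$$\begin{gathered}T_i\text{ is continuous and nondecreasing},\qquad T_i(x)\,(x-T_i(x))\ge0,\\ q_m\text{ is continuous},\qquad x\,q_m(x)\ge0.\end{gathered}\tag{4}$$

Thus each $T_i$ is a shrinkage, and each loss is nondecreasing away from zero. For Theorem 3 only, we add

$$T_i\text{ is locally Lipschitz, and }T_i,\ q_m\text{ are subanalytic.}\tag{5}$$

Every network considered in [2] satisfies (4) and (5).

### B. Earlier work

Tang [3] observed that the proofs in [2] have gaps. Two steps concern us. First, Lemma 3 of [2] applies an entrywise inequality between $u$ and $a$ to their projections on the nullspace of $\Phi$, where it is not available. Second, the proof of Theorem 1 there bounds the slope of $V$ by the velocity of the active nodes. This fails at $u=0$ when an entry of $\Phi^Ty$ exceeds the threshold. Theorem 3 establishes both theorems of [2] under their original hypotheses.

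For convex penalties, convergence of (1) follows from Abbas and Attouch [4, Theorem 1.8]. Contraction estimates for slope-restricted activations appear in [5].

For the identity activation, Theorem 1 is a continuous form of the perceptron cycling theorem [6], and is closely related to Meshulam's theorem on products of affine projections [7]. Stewart [8] proved that a single weighted projection is bounded uniformly over positive diagonal weights. Theorem 1 has that uniformity for whole trajectories and for nonlinear scalings.

For $\sigma_i=\log$, condition (2) is a toric differential inclusion. Invariant regions were constructed in the plane in [9], and a construction in every dimension was proposed by Craciun [10].

Our proof uses a finite envelope of affine functions whose active slope approximates the output, with a tolerance depending on the slope. We recall this device from a 2026 manuscript by OpenAI on persistence of mass-action systems, which treats the logarithm. We have not been able to check that reference and use no result from it. We claim no priority for the device or for the logarithmic case. The contribution here is the passage to arbitrary continuous monotone activations, with one constant for all of them.

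## III. PRELIMINARIES

### A. Envelopes

An *envelope* is a maximum $G(u)=\max_r(r^Tu+c_r)$ of finitely many affine functions. A slope $r$ is *active* at $u$ if its affine function attains the maximum there.

**Theorem 4.** *For every function $\epsilon:\mathbb R^N\to(0,\infty)$ there is $\kappa>0$ with the following property. For any increasing homeomorphisms $\sigma_1,\dots,\sigma_N$ of $\mathbb R$, there is an envelope whose slopes all satisfy $\epsilon(r)\ge\kappa$, and such that*

$$\|\sigma(u)-r\|<\epsilon(r)\quad\text{whenever }\|\sigma(u)\|\le1\text{ and }r\text{ is active at }u.\tag{6}$$

The tolerance $\epsilon$ need not be continuous. For the identity activation, a power diagram gives the envelope: cover the cube by finitely many Euclidean balls with centers $r$ and radii $\epsilon(r)$, and take $c_r=(\epsilon(r)^2-\|r\|_2^2)/2$.

The difficulty is the uniformity in $\sigma$. Output intervals of equal length may correspond to state intervals of arbitrarily many different orders of magnitude. We therefore argue by induction on these orders.

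### B. Limits and scales

Fix $\epsilon$, a sequence of activations $\sigma^{(k)}$ as in Theorem 4, and a free ultrafilter on the indices $k$. Limits are taken along the ultrafilter, so they always exist in $[-\infty,\infty]$. A relation between sequences holds if it holds on a set of indices in the ultrafilter.

We suppress $k$. The inverses $F_i=\sigma_i^{-1}$, states $u$, offsets $c_r$, and quantities denoted by $s$ are sequences. Slopes, output points, output sets and the constants $\eta,\delta,\Lambda$ do not depend on $k$. We write $p(u)=\lim\sigma(u)$.

For subsets $S_k$ of a compact metric space, the set of limits of points of $S_k$ equals $\{x:\lim\operatorname{dist}(x,S_k)=0\}$, so it is closed. In particular, the *defect set*

$$\operatorname{Def}(G)=\{p(u)\in\mathbb R^N:\ \|p(u)-r\|\ge\epsilon(r)\text{ for some }r\text{ active at }u\}$$

is closed.

A *scale* is an additive group $\mathcal O$ of real sequences such that $|s'|\le|s|$ and $s\in\mathcal O$ imply $s'\in\mathcal O$. An example is $o(s)=\{s':\lim s'/s=0\}$ for $s>0$. Intersections of scales are scales. The *mass* of a compact interval $[t_1,t_2]$ in coordinate $i$ is $F_i(t_2)-F_i(t_1)$.

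### C. Frames

A *frame* is a product $\Gamma=\prod_i\Gamma_i$ of nonempty finite subsets of $\mathbb R$. Its *box* $B=\prod_iB_i$ is its convex hull. A *cell* is an open interval $J=(\alpha_J,\beta_J)$ between consecutive points of some $\Gamma_i$. In formulas involving $J$, the index $i$ denotes its coordinate.

Let $m_J$ be the midpoint of $J$, put $x_J=F_i(m_J)$, and let $r_J$ be the point of $\bar J$ nearest to $r_i$. Define

$$H_\Gamma(r)=\sum_J(r_J-\alpha_J)x_J,\qquad h_\Gamma(u)=\max_{r\in B}\big(r^Tu-H_\Gamma(r)\big).$$

The maximum is attained on $\Gamma$, so $h_\Gamma$ is an envelope. Since the $x_J$ increase along each coordinate, for $r\in B$ we have

$$e(r,u):=h_\Gamma(u)+H_\Gamma(r)-r^Tu=\sum_Je_J(r_J,u_i-x_J),\tag{7}$$

where $e_J(t,v)=(\beta_J-t)v^++(t-\alpha_J)v^-\ge0$.

Let $\mathcal O_\Gamma$ be the smallest scale containing the masses of all compact intervals inside cells. This scale ignores mass concentrated at the points of $\Gamma_i$.

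**Lemma 1.** *Let $\Gamma$ be a frame with box $B$, and let $\Gamma'$ be a frame with box $B'\subset B$.*

*(a) For $z\in B$, there are $\eta>0$ and $s\in\mathcal O_\Gamma$ such that $e(z,u)\le s$ whenever $\|p(u)-z\|<\eta$.*

*(b) Suppose that $p(u)\in B$, and that a compact interval with mass outside $\mathcal O_\Gamma$ lies strictly between $p_i(u)$ and $B_i'$. Then $\min_{r\in B'}e(r,u)\notin\mathcal O_\Gamma$.*

*(c) If $\mathcal O_{\Gamma'}\subset\mathcal O_\Gamma$, then after adding an offset to $h_{\Gamma'}$,*

$$\sup_u\Big|h_\Gamma(u)-h_{\Gamma'}(u)-\min_{r\in B'}e(r,u)\Big|\in\mathcal O_\Gamma.$$

*Proof.* (a) For small $\eta$, the terms of (7) with $z_i\notin J$ vanish. If $z_i\in J$, then $|u_i-x_J|$ is bounded by the mass of a fixed compact subinterval of $J$.

(b) By symmetry, assume $\max B_i'<t_1<t_2<p_i(u)$, where $[t_1,t_2]$ has mass $\mu\notin\mathcal O_\Gamma$. There is $s\in\mathcal O_\Gamma$ such that $x_J\le F_i(t_1)+s$ for every cell of this coordinate meeting $(-\infty,t_1)$. Also $u_i\ge F_i(t_2)$. Replacing $r_i$ by $t_1$ in the maximum defining $h_\Gamma$ gives

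$$e(r,u)\ge(t_1-\max B_i')(\mu-s)\qquad\text{for all }r\in B'.$$

(c) If $t$ lies in a cell $J$ of $\Gamma$ and a cell $J'$ of $\Gamma'$ in the same coordinate, then

$$x_{J'}-x_J=(x_{J'}-F_i(t))+(F_i(t)-x_J)\in\mathcal O_\Gamma.$$

Hence the oscillation of $H_{\Gamma'}-H_\Gamma$ on $B'$ belongs to $\mathcal O_\Gamma$. Maximizing over $B'$ proves the claim. ∎

The next lemma finds a part of a compact set that is isolated at a given scale.

**Lemma 2.** *Let $\mathcal O$ be a scale and let $X\subset\mathbb R^N$ be compact and nonempty. There is a frame $\Gamma'$ with $\mathcal O_{\Gamma'}\subset\mathcal O$ whose box $B'$ has the following properties. It is the bounding box of the nonempty set $X\cap B'$. For every $p\in X\setminus B'$, there are a coordinate $i$ and a compact interval strictly between $p_i$ and $B_i'$ whose mass is outside $\mathcal O$.*

*Proof.* In coordinate $i$, call $t$ *heavy* if every compact interval with $t$ in its interior has mass outside $\mathcal O$. By a finite covering, a compact interval without heavy points has mass in $\mathcal O$. Call two points equivalent if only finitely many heavy points lie between them. The equivalence classes are intervals.

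We first show that a nonempty compact $Z\subset\mathbb R$ meets some class in a nonempty compact set. Let $S$ be the set of points of $Z$ that are the least point of $Z$ in their class. It contains $\min Z$. Put $t=\sup S\in Z$. If some $z<t$ in $Z$ were equivalent to $t$, then $S$ would miss $(z,t]$, which is impossible. So $t\in S$.

Let $t'\in Z$ be the supremum of the points of $Z$ equivalent to $t$. If $t'$ were not equivalent to $t$, it would belong to $S$ and exceed $t$. Thus the class of $t$ meets $Z$ in the compact set $Z\cap[t,t']$.

Apply this to the first projection of $X$, restrict $X$ to the class obtained, and continue through the coordinates. We obtain a product $L$ of classes with $X\cap L$ compact and nonempty. Let $B'\subset L$ be its bounding box. Let $\Gamma_i'$ consist of the endpoints of $B_i'$ and the finitely many heavy points in it. Then $\mathcal O_{\Gamma'}\subset\mathcal O$.

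A point $p\in X\setminus B'$ is outside $L$. In some coordinate, infinitely many heavy points therefore lie between $p_i$ and $B_i'$. A small interval around one of them has the required property. ∎

## IV. PROOF OF THE RESULTS

Let $\Gamma$ be a frame and $X$ a compact subset of its box. A *certificate* for $(\Gamma,X)$ is an envelope $G$ such that

$$\sup_u|G(u)-h_\Gamma(u)|\in\mathcal O_\Gamma,\qquad X\cap\operatorname{Def}(G)=\emptyset.$$

Call the pair *good* if it has a certificate, and *bad* otherwise. Pairs with $X=\emptyset$ are good. A bad pair is *critical* if $(\Gamma,X')$ is good for every compact $X'\subsetneq X$.

Every bad pair contains a critical pair with the same frame. Indeed, defect sets are closed, so a certificate for the intersection of a chain of compact sets is a certificate for some member of the chain. Zorn's lemma therefore applies.

Order the critical pairs by

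$$(\Gamma',X')\prec(\Gamma,X)\iff X'\subset X\ \text{ and }\ \mathcal O_{\Gamma'}\subsetneq\mathcal O_\Gamma.$$

The next two lemmas will show that there are no critical pairs.

**Lemma 3.** *Every nonempty chain of critical pairs has a lower bound.*

*Proof.* We may assume that the chain has no least element. Let $X_\infty\ne\emptyset$ be the intersection of its sets, and $\mathcal O$ the intersection of its scales. Then $\mathcal O$ is strictly smaller than each scale in the chain.

Apply Lemma 2 to $\mathcal O$ and $X_\infty$, and put $X'=X_\infty\cap B'$. If $(\Gamma',X')$ is bad, a critical pair inside it is a lower bound. Suppose instead that it has a certificate $G_1$.

Each point of $X_\infty$ has a neighborhood that either misses $\operatorname{Def}(G_1)$ or is separated from $B'$ by one interval with mass outside $\mathcal O$. Finitely many of these neighborhoods cover $X_\infty$. Choose $(\Gamma,X)$ so far down the chain that they cover $X$ and that none of the finitely many masses belongs to $\mathcal O_\Gamma$. Since $X'\subset X$, the box $B'$ lies in the box of $\Gamma$.

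By Lemma 1(c), we may add an offset to $G_1$ so that

$$\sup_u\Big|h_\Gamma(u)-G_1(u)-\min_{r\in B'}e(r,u)\Big|\in\mathcal O_\Gamma.\tag{8}$$

Pick $z\in X'$, and let $U$ be the open neighborhood of $z$ given by Lemma 1(a). By criticality, $(\Gamma,X\setminus U)$ has a certificate $G_0$. For sufficiently large $s\in\mathcal O_\Gamma$, we have $G_1(u)+s>G_0(u)$ whenever $p(u)\in U$.

Put $G=\max\{G_0,G_1+s\}$. By (8), $\sup|G-h_\Gamma|\in\mathcal O_\Gamma$. Now let $p(u)\in X$.

- If $G_0$ attains the maximum, then $p(u)\notin U$, so $p(u)\notin\operatorname{Def}(G_0)$.
- If $G_1+s$ attains it, then $\min_{r\in B'}e(r,u)\in\mathcal O_\Gamma$ by (8). By Lemma 1(b), none of the chosen intervals separates $p(u)$ from $B'$. So $p(u)\notin\operatorname{Def}(G_1)$.

Thus $G$ is a certificate for the bad pair $(\Gamma,X)$, a contradiction. ∎

**Lemma 4.** *No critical pair is minimal.*

*Proof.* Suppose that $(\Gamma,X)$ is minimal. We construct a certificate for it. If $\Gamma$ has no cells, its box is a point and $h_\Gamma$ is a certificate. Otherwise $\mathcal O_\Gamma$ has positive elements. For each such element $s$, minimality gives

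$$(\Gamma',X')\text{ is good whenever }X'\subset X\text{ and }\mathcal O_{\Gamma'}\subset o(s).\tag{9}$$

*Step 1: Choice of $s$.* For each cell, define

$$f_J(t)=\lim\frac{F_i(t)-x_J}{s}\quad(t\in J),\qquad\psi_J(t)=\int_{m_J}^tf_J\quad(t\in\bar J).$$

The function $f_J$ is nondecreasing with values in $[-\infty,\infty]$. The function $\psi_J$ is convex and lower semicontinuous with values in $[0,\infty]$.

Call the half-space $\{p_i\ge\beta_J\}$ *remote* if $\psi_J(\beta_J)=\infty$, and call $\{p_i\le\alpha_J\}$ remote if $\psi_J(\alpha_J)=\infty$. Increasing $s$ can only shrink the finite family of remote half-spaces. Take $s$ so large that this family no longer changes within $\mathcal O_\Gamma$.

Choose $z\in X$ lying in the fewest remote half-spaces. Let $A$ be the intersection of those containing $z$, and $Y$ the union of the others. Then $z\notin Y$ and $X\setminus Y\subset A$. Call a cell *free* if none of its remote half-spaces contains $z$.

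By criticality, $(\Gamma,X\cap Y)$ has a certificate $G_0$. Choose $\eta>0$, smaller than half of every cell length, such that $X\cap\operatorname{Def}(G_0)$ is at distance greater than $\eta$ from $Y$. Increase $s\in\mathcal O_\Gamma$ so that it exceeds $\sup|G_0-h_\Gamma|$ and the masses of all intervals $[\alpha_J+\eta,\beta_J-\eta]$. From now on $s$ is fixed.

*Step 2: Limit functions.* To a state $u$, associate $p=p(u)$ and $v=(v_J)_J$, where $v_J=\lim(u_i-x_J)/s\in[-\infty,\infty]$. The pairs $(p,v)$ so obtained with $p\in X$ form a compact set $\Omega$. For $t\in J$,

$$f_J(t)\le v_J\ \text{ if }t<p_i,\qquad f_J(t)\ge v_J\ \text{ if }t>p_i.\tag{10}$$

Put

$$\psi(r)=\sum_{J\text{ free}}\psi_J(r_J),\qquad Q=\{r\in A\cap B:\ \psi(r)<\infty\}.$$

The set $Q$ is a product of intervals and is disjoint from $Y$. With the convention $0\cdot\infty=0$, define for $r\in Q$

$$g_r(v)=\psi(r)+\sum_Je_J(r_J,v_J).$$

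Define also

$$D(v)=\sum_{J\text{ free}}d_J(v_J),\qquad d_J(x)=\min_{t\in\bar J}\big(\psi_J(t)+e_J(t,x)\big).$$

Each $d_J$ is finite and Lipschitz on $\mathbb R$, and nondecreasing away from $0$. By lower semicontinuity of $\psi_J$, it tends to $\psi_J(\beta_J)=d_J(+\infty)$ at $+\infty$ and to $\psi_J(\alpha_J)=d_J(-\infty)$ at $-\infty$. Thus $g_r$ and $D$ are continuous with values in $[0,\infty]$, and $g_r\ge D$.

We need three facts about $(p,v)\in\Omega$ and $r\in Q$.

**(i)** *If $p\in Y$, then $g_r(v)=\infty$.* Say $p$ lies in a remote half-space $\{p_i\ge\beta_J\}\subset Y$. Then $f_J$ is unbounded above, so $v_J=+\infty$ by (10), while $r_J<\beta_J$.

**(ii)** *There is a constant $\Lambda$ such that $D(v)\le\Lambda$ whenever $p\in\operatorname{Def}(G_0)$.* For a free cell with a remote right half-space, the choices of $\eta$ and $s$ give $v_J\le1$. A remote left half-space gives $v_J\ge-1$. In a direction that is not remote, $d_J$ is bounded.

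**(iii)** *If $p\in A$ and $D(v)<\infty$, then $p\in Q$ and*

$$g_r(v)-D(v)=\sum_i\int_{p_i}^{r_i}\lim\frac{F_i(t)-u_i}{s}\,dt.\tag{11}$$

Indeed, by (10) the minimum defining $d_J(v_J)$ is attained at $p_J$. In a cell that is not free, $r_J$ and $p_J$ are the same endpoint and $e_J(r_J,v_J)=0$. Hence $\psi(p)<\infty$ and $D(v)=g_p(v)$. Subtracting cell by cell gives (11). Each oriented integral there is nonnegative, and may be infinite.

*Step 3: Patches.* Let $G'$ be a certificate for a pair $(\Gamma',X')$ with $\mathcal O_{\Gamma'}\subset o(s)$ and box $B'\subset Q$. On the overlap of cells $J'$ and $J$, the quotient $(x_{J'}-x_J)/s$ tends to $f_J(t)$. This limit is constant on the overlap, and it is finite because $B'\subset Q$.

Hence $H_{\Gamma'}-H_\Gamma=s\psi+o(s)$ uniformly on $B'$, up to an offset. We normalize $G'$ by this offset, so that uniformly in $u$,

$$h_\Gamma(u)-G'(u)=\min_{r\in\Gamma'}\big(e(r,u)+s\psi(r)\big)+o(s).\tag{12}$$

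A *patch* is a finite maximum of functions $G'+\delta s$, with $G'$ normalized in this way and $0\le\delta\le1$. We allow the empty maximum $-\infty$. For a patch $P$, put

$$\gamma_P(v)=\lim\frac{h_\Gamma(u)-P(u)}s.$$

By (7) and (12), $\gamma_P$ is a finite minimum of functions $g_r-\delta$. So it is continuous, and $\gamma_P\ge D-1$.

Consider the compact set

$$\Omega_0=\{(p,v)\in\Omega:\ p\in A,\ D(v)\le\Lambda+5\}.$$

Let $\Delta(P)$ be the set of points of $\Omega_0$ arising from a state at which $P$ has an active slope $r$ with $\|p-r\|\ge\epsilon(r)$. This set is compact. Call $P$ *safe* if $\gamma_P>D$ on $\Delta(P)$. A finite maximum of safe patches is safe.

*Step 4: Some safe patch satisfies $\gamma_P<D$ on all of $\Omega_0$.* Let $Z$ be the compact set of points of $\Omega_0$ at which $\gamma_P\ge D$ for every safe $P$. By compactness of $\Omega_0$, it suffices to show that $Z$ is empty.

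Suppose it is not. Let $Z_1\subset X\cap Q$ be its projection on $p$, and apply Lemma 2 to $o(s)$ and $Z_1$. The resulting box $B'$ lies in $Q$. By (9), the pair $(\Gamma',Z_1\cap B')$ has a certificate $G'$, which we normalize. Write $\gamma'=\gamma_{G'}=\min_{r\in\Gamma'}g_r\ge D$. Consider a point $(p,v)\in Z$.

- If $p\in B'$, then $(p,v)\notin\Delta(G')$. Moreover $\gamma'(v)=D(v)$. To see this, take $r_i=p_i$ when $p_i\in\Gamma_i'$, and otherwise take an endpoint of the cell of $\Gamma'$ containing $p_i$. The integrands in (11) then vanish.
- If $p\notin B'$, then an interval with mass outside $o(s)$ separates $p$ from $B'$. By (11), $\gamma'(v)>D(v)$.

The compact set $\Delta(G')\cap\{\gamma'=D\}$ therefore misses $Z$. So some safe $P$ satisfies $\gamma_P<D$ on it. By compactness again, there is $\delta\in(0,1]$ such that

$$\max\{\gamma'-D,\ D-\gamma_P\}>\delta\quad\text{on }\Delta(G').\tag{13}$$

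We claim that $P'=\max\{P,G'+\delta s\}$ is safe. Take a point of $\Delta(P')$. If its offending slope comes from $P$, then $\gamma_{P'}=\gamma_P>D$. If it comes from $G'$, then $\gamma_P\ge\gamma'-\delta\ge D-\delta$. In that case (13) gives $\gamma_{P'}=\gamma'-\delta>D$. This proves the claim.

However, $\gamma_{P'}\le D-\delta$ at the points of $Z$ with $p\in B'$, and such points exist. This contradicts the definition of $Z$.

*Step 5: Gluing.* Take $P$ from Step 4. Since it is safe, $\Delta(P)=\emptyset$. Put

$$G=\max\{P,\ G_0-(\Lambda+2)s\}.$$

By (12), $\sup|G-h_\Gamma|$ is at most a constant times $s$. For the second function in the maximum, the limit corresponding to $\gamma_P$ lies in $[\Lambda+1,\Lambda+3]$.

Let $p(u)\in X$. If $p\in Y$, then by (i) only the second function is active, and $p\notin\operatorname{Def}(G_0)$. Otherwise $p\in A$, and there are three cases.

- If $D\le\Lambda$, only $P$ is active, and $(p,v)\in\Omega_0$.
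- If $\Lambda<D\le\Lambda+5$, then $(p,v)\in\Omega_0$, and $p\notin\operatorname{Def}(G_0)$ by (ii).
- If $D>\Lambda+5$, then $\gamma_P>\Lambda+4$. Only the second function is active, and $p\notin\operatorname{Def}(G_0)$ by (ii).

In every case, all active slopes satisfy $\|p-r\|<\epsilon(r)$. So $G$ is a certificate for $(\Gamma,X)$, a contradiction. ∎

*Proof of Theorem 4.* If the theorem fails, choose $\sigma^{(k)}$ for which no envelope works with $\kappa=1/k$. By Lemmas 3 and 4 and Zorn's lemma, this sequence has no critical pair, and hence no bad pair.

In particular, $(\{-1,1\}^N,[-1,1]^N)$ has a certificate. It satisfies (6) for a set of indices in the ultrafilter, since otherwise a sequence of violations would converge to a point of its defect set in the cube. Its finitely many slopes do not depend on $k$, so they satisfy $\epsilon(r)\ge1/k$ for all large $k$. This contradicts the choice of $\sigma^{(k)}$. ∎

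We can now prove the three main results.

*Proof of Theorem 1.* We may assume that $\mathcal W$ contains the coordinate vectors and their negatives, and does not contain $0$. We may also normalize $\|w\|_1=1$, which changes $K$ by a factor depending only on $\mathcal W$. Define

$$\epsilon(r)=\tfrac12\min\Big(\{1\}\cup\{w^Tr:\ w\in\mathcal W,\ w^Tr>0\}\Big),$$

and take $\kappa\le1/2$ from Theorem 4.

Fix $K'>\max\{K,\|a(0)\|\}$. On the compact range of $u_i$, approximate $\kappa\sigma_i/K'$ uniformly by an increasing homeomorphism $\tilde\sigma_i$ of $\mathbb R$. For a close enough approximation, $b(t)=\tilde\sigma(u(t))$ satisfies $\|b-\kappa a/K'\|\le1/2$ and $\|b(0)\|\le\kappa$. Moreover, every direction allowed in (2) satisfies $w^Tb(t)\le\kappa$.

Let $G$ be the envelope for $\tilde\sigma$. Suppose that $\|b(t)\|\le1$ and that $r$ is active at $u(t)$. If $w^Tr>0$, then

$$w^Tb(t)>w^Tr-\epsilon(r)\ge\epsilon(r)\ge\kappa.\tag{14}$$

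Applied to the coordinate vectors at $t=0$, this shows that the only active slope there is $0$. So $G(u(0))=\min G$.

By (14), every allowed direction has $w^Tr\le0$. For almost all $t$, the derivative of $G(u(t))$ equals $r^T\dot u(t)$ for any active $r$. Hence $G(u(t))$ is nonincreasing as long as $\|b(t)\|\le1$. The slope $0$ therefore stays active, and (6) gives $\|b(t)\|<\epsilon(0)=1/2$.

By continuity, $\|b(t)\|$ never reaches $1$. Thus $\|b(t)\|<1/2$ and $\|a(t)\|\le K'/\kappa$ throughout. Letting $K'$ decrease proves the theorem. ∎

*Proof of Theorem 2.* Use the states $\tau_iu_i$ and the activations $\sigma_i(x)=T_i(x/\tau_i)$. Let $\mathcal W$ consist of the coordinate vectors, the rows of $\Phi$, and their negatives.

By (4), each leak term is a nonnegative multiple of some $w\in\mathcal W$ with $w^Ta\le0$. If the $m$th data term has a positive coefficient, then $(\Phi a)_m\le y_m$. If the coefficient is negative, then $-(\Phi a)_m\le-y_m$. So (2) holds with $K=\sup_t\|y(t)\|$, and Theorem 1 bounds the output.

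Each $u_i$ now solves $\tau_i\dot u_i=-u_i+(\text{a bounded term})$. The state is therefore bounded, and the solution extends to all times. ∎

For Theorem 3 we use Kurdyka's form of the Łojasiewicz inequality [11, Theorem 1]. Let $f$ be a positive differentiable function on an open set, with bounded subanalytic graph. Then there are $\rho>0$ and a bounded increasing $C^1$ function $\varphi$ on $(0,\rho)$ such that $\varphi'(f)\|\nabla f\|_2\ge1$ wherever $f<\rho$. We follow the strategy of [2], but apply the inequality in the state variables.

*Proof of Theorem 3.* By Theorem 2, the state stays in a compact cube. With $a_i=T_i(u_i)$, define

$$E(u)=\sum_m\int_0^{y_m-(\Phi a)_m}q_m+\sum_i\Big(u_ia_i-\tfrac12a_i^2-\int_0^{u_i}T_i\Big).$$

On a compact interval, a continuous subanalytic function of one variable is piecewise analytic, with convergent Puiseux expansions at the breakpoints. Its primitive is therefore subanalytic. So $E$ is subanalytic and Lipschitz on the cube.

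Cut the cube along the breakpoints of the $T_i$ into finitely many relatively open boxes. For almost all $t$, we have $\dot u_i=\dot a_i=0$ whenever $u_i$ is at a breakpoint. In the other coordinates, $\partial_iE=-\tau_iT_i'(u_i)\dot u_i=-\tau_i\dot a_i$. Let $\nabla_S$ denote the gradient within the current box. Since the $T_i'$ are nonnegative and bounded, there is $c>0$ such that

$$\|\nabla_SE\|_2\le\tau_{\max}\|\dot a\|_2,\qquad\dot E=-\sum_i\tau_i\dot a_i\dot u_i\le-c\|\dot a\|_2^2.$$

Thus $E$ decreases to a limit $E^*$. If it reaches $E^*$, the output is constant afterwards. Otherwise, apply Kurdyka's inequality to $E-E^*$ on the part of each positive-dimensional box where it is positive. Let $\varphi$ be the sum of the resulting functions. For almost all large $t$,

$$-\frac d{dt}\varphi(E-E^*)\ge c\,\varphi'(E-E^*)\|\dot a\|_2^2\ge\frac c{\tau_{\max}}\|\dot a\|_2.$$

Since $\varphi$ is bounded, the output has finite length and converges. Each $u_i$ then solves a stable linear equation with convergent forcing, so it converges as well. By continuity, the limit is a fixed point. ∎

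## V. EXAMPLES

### A. Projections and perceptrons

**Corollary 1.** *Let the $\sigma_i$ be continuous and nondecreasing on intervals. Let $u_{k+1}=u_k+\eta_kw_k$ be a sequence in their domain, with $\eta_k\ge0$ and $w_k$ in a finite set. The outputs $\sigma(u_k)$ are bounded in each of the following cases.*

*(a) For some $K\ge0$, we have $w_k^T\sigma(u_{k+1})\le K$ for all $k$.*

*(b) We have $w_k^T\sigma(u_k)\le0$ and $\eta_k\le1$ for all $k$, and each $\sigma_i$ is defined on $\mathbb R$ with $\sigma_i(x+1)-\sigma_i(x)=o(|\sigma_i(x)|)$ as $|x|\to\infty$.*

*Proof.* Interpolate the states linearly. In case (a), $w_k^T\sigma(u)$ is nondecreasing along the $k$th segment, so (2) holds.

In case (b), let $S$ be the maximum of $\|\sigma(u)\|$ up to a given time. For each $\delta>0$, condition (2) holds with $K=K_\delta+\delta S$, where $K_\delta$ is independent of that time. Taking $\delta=1/(2C(\mathcal W))$ bounds $S$. ∎

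Case (a) covers separable Bregman projections onto finitely many hyperplanes or half-spaces, in any order and with no common point required. Case (b) is a cycling theorem for the quasi-additive perceptrons of [12] under the stated growth condition.

### B. Reaction networks

Consider a finite directed graph whose vertices are vectors $b\in\mathbb R^N$. It is *weakly reversible* if each connected component is strongly connected. For activities $\theta_i$, consider the kinetics

$$\dot x=\sum_{b\to b'}k_{bb'}(t)\prod_i\theta_i(x_i)^{b_i}\,(b'-b),\tag{15}$$

of the type studied in [13]. Mass action is the case $\theta_i(x)=x$.

**Corollary 2.** *Suppose that the graph is weakly reversible, that each $\theta_i$ is an increasing homeomorphism of $(0,\infty)$, and that the rates are measurable with $0<k_-\le k_{bb'}(t)\le k_+$. Then every solution of (15) with positive initial state remains in a compact subset of the open positive orthant.*

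*Proof.* Put $a_i=\log\theta_i(x_i)$, and let $\mathcal W$ consist of all differences of vertices. We verify (2) by a version of the embedding argument in [10].

At a given time, order the vertices $b^1,b^2,\dots$ of a component by decreasing $b^Ta$. The component contributes $\sum_lI_l(b^{l+1}-b^l)$ to (15), where $I_l$ is the net flux out of its first $l$ vertices. If $I_l\ge0$, this term is allowed in (2).

By strong connectivity, the outgoing flux is at least $k_-\exp(a^Tb^l)$. The incoming flux is at most $nk_+\exp(a^Tb^{l+1})$, where $n$ is the number of edges. So $I_l<0$ implies $(b^l-b^{l+1})^Ta\le\log(nk_+/k_-)$.

Thus (2) holds with $K=\log(nk_+/k_-)$. Theorem 1 bounds $a$, which confines $x$ to a compact subset of the open orthant. ∎

### C. Limits of the theorem

The uniform constant requires entrywise activations. Take $a=Su$ with the positive definite matrix

$$S=\begin{pmatrix}1&L\\L&L^2+1\end{pmatrix},$$

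and let $\mathcal W=\{(-1,0)\}$ and $K=0$. The output can travel from $(1,0)$ to $(0,-L)$, with $L$ arbitrary.

It also matters that each gain $\sigma_i'$ is a fixed function of its own node. Replace these gains by an arbitrary time-varying diagonal matrix with entries in $[\delta,1]$. Take $\mathcal W=\{(-2,1),(1,-1)\}$ and $K=0$. For small $\delta$, the output can move from $(1,1)$ almost vertically to the line $a_2=2a_1$. It can then return almost horizontally to the diagonal, near $(2,2)$. Repetition gives an unbounded trajectory. Bounds on the slopes alone therefore cannot prove Theorem 1.

## VI. SUMMARY

A finite set of directions used according to (2) bounds the output of a network, with one constant for all continuous nondecreasing entrywise activations. For the LCA under (4), the resulting input–output gain depends only on the dictionary. It is unaffected by the penalties, the losses and any mismatch in the time constants. Under (5) and for constant inputs, the Łojasiewicz inequality in the state variables then gives the convergence statements of [2].

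The proof of Theorem 4 uses an ultrafilter and Zorn's lemma, and gives no numerical value for $C(\mathcal W)$. Finding an explicit bound remains open.
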